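\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Lipschitz minorants and the convergence of learning agents
under measure pre-conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the theorem of S\'anchez Garc\'ia on the convergence of agents trained
on pre-conditioned measures. We show that its four modes of convergence can be
treated together, with one explicit sequence of Lipschitz functions and one use
of monotone convergence. The remaining compactness step is the classical one.
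Three clauses of the printed result are false when read literally; we give
counterexamples and prove the corrected statements.
\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm is often run on a smoothed or otherwise modified version
of the empirical measure. S\'anchez Garc\'ia \cite{SG} calls this
\textbf{measure pre-conditioning}, and asks when the resulting agents still
approach an agent that is optimal for the true distribution.

The main theorem of \cite{SG} (Theorem 2 there) is informal. Its author
identifies its rigorous content as three results:
\begin{enumerate}
\item two Fatou-type inequalities imply convergence of minimizers
\cite[Theorem 5]{SG};
\item these inequalities hold for setwise, weak, Wasserstein and total
variation convergence, under suitable conditions on the loss
\cite[Proposition 6]{SG};
\item optimal agents can be carried from a source domain to a target domain
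\cite[Section 5.5]{SG}.
\end{enumerate}
We prove all three, with the corrections listed in section
\ref{sec:corrections}. The analytic work lies in the second, and that is the
part we simplify. For the first we write out the textbook chain of
inequalities, and the third is a change of variables. We do not claim to
improve on the known arguments for those two steps.

\subsection{Organization of this document}

Section \ref{sec:modes} isolates a property shared by the four modes of
convergence. Section \ref{sec:framework} deduces the convergence of agents from
it, and section \ref{sec:da} treats domain adaptation. Section
\ref{sec:outside} contains the counterexamples and is not used in the proofs.

\subsection{Relation to literature}

In \cite{SG} the convergence of minimizers is obtained from the fundamental
theorem of $\Gamma$-convergence \cite[Theorem 1.21]{Braides}; see also
\cite[Chapter 7]{DalMaso}. The four modes then receive four arguments. The
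setwise case quotes a Fatou lemma for varying measures \cite{Royden}, and the
weak case quotes a different one. The Wasserstein case uses the
Kantorovich--Rubinstein formula and dominated convergence, and the total
variation case uses a norm estimate and dominated convergence.

The weak case is the longest, and the shortest published route we know is the
following. Feinberg, Kasyanov and Zadoianchuk \cite[Theorem 1.1]{FKZ} prove a
Fatou lemma for non-negative integrands, which goes back to Serfozo
\cite{Serfozo}. They take lower semicontinuous envelopes of tail infima, apply
monotone convergence, quote the portmanteau inequality for semicontinuous
functions, and remove an upper bound by truncation and the ordinary Fatou
lemma. Feinberg, Kasyanov and Liang \cite[Theorem 2.4]{FKL} extend this to
uniformly integrable negative parts. Feinberg, Kasyanov and Royset
\cite[Theorem 3.7]{FKR} deduce $\Gamma$-convergence of expected losses.

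The inequality in our Lemma \ref{lem:fatou} is therefore known, and so are the
ingredients of its proof. The tail infimum comes from the usual proof of
Fatou's lemma, and the truncation from below is as in \cite{FKL}. The Lipschitz
regularization is the Pasch--Hausdorff envelope, whose use for lower limits
appears in \cite[Chapter 9]{DalMaso}, \cite{Hess} and \cite[Section 2]{FKR}.
Our contribution is the arrangement. A single index controls the tail, the
height and the Lipschitz constant, so semicontinuous envelopes, the portmanteau
theorem and the separate removal of the upper bound are not needed. The metric
is allowed to be discrete, so the same lines cover setwise and total variation
convergence.

\subsection{Necessity of correcting the printed statement}
\label{sec:corrections}

Three clauses of \cite{SG} cannot be proved as written.
\begin{enumerate}
\item In Theorem 5 the limit must be \emph{some} solution of the limiting
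problem. It cannot in general be prescribed when there are several.
\item The weak case of Proposition 6 omits a continuity hypothesis. We supply
the pointwise conditions needed to apply the Fatou lemma quoted there, which
are sequential forms of those in \cite[Theorem 3.7]{FKR}.
\item The Wasserstein case tacitly uses continuity of the loss in the
prediction. We assume only lower semicontinuity in the agent, which is
necessary.
\end{enumerate}
Section \ref{sec:outside} refutes each literal version. The domain adaptation
statements also need some notational repairs, recorded in Remark \ref{rem:da}.

\section{Measure pre-conditionings and their convergence}\label{sec:modes}

Let $\Omega$ and $\mathcal Y$ be metric spaces of features and labels, and give
$Z=\Omega\times\mathcal Y$ a product metric $d_Z$. Let $\pi$ be the law of the
data and $\pi_n$ the pre-conditioned measure at level $n$; all are Borel
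probability measures on $Z$. If the $\pi_n$ are random, our statements apply to
each realization that satisfies their hypotheses.

We attach a metric $\rho$ on $Z$ to each mode of convergence:
\[
\rho(z,w)=
\begin{cases}
d_Z(z,w) & \text{for weak and Wasserstein ($d_1$) convergence},\\
\mathbf 1_{\{z\ne w\}} & \text{for setwise and total variation convergence}.
\end{cases}
\]
The word ``Borel'' always refers to $d_Z$. In each of the four modes,
$\pi_n\to\pi$ implies
\begin{equation}\label{eq:T}\tag{T}
\int h\,d\pi_n\to\int h\,d\pi
\quad\text{for every bounded, Borel, $\rho$-Lipschitz } h.
\end{equation}
For weak convergence this is part of the definition. Total variation
convergence implies setwise convergence, which gives \eqref{eq:T} for simple
functions and hence for their uniform limits. For $d_1$, integrating
$|h(z)-h(w)|\le\Lip(h)\,d_Z(z,w)$ against a coupling and taking the infimum
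over couplings gives
\begin{equation}\label{eq:coupling}
\Big|\int h\,d\pi_n-\int h\,d\pi\Big|\le\Lip(h)\,d_1(\pi_n,\pi).
\end{equation}
Property \eqref{eq:T} is all that we use about the mode of convergence.

\section{A common framework for the four modes}\label{sec:framework}

\subsection{Formulation of the problem}

\begin{problem}[Learning from pre-conditioned data]\label{prob}
Fix a loss $L:\mathcal Y\times\mathcal Y\to\mathbb R$ and a class
$\mathcal C\subseteq\mathcal Y^\Omega$. Convergence $f_n\xrightarrow{d}f$ in
$\mathcal C$ is either convergence in a metric $d$ or pointwise convergence.
Write
\[
\ell_f(x,y)=L(f(x),y),\qquad
F_n(f)=\int\ell_f\,d\pi_n,\qquad F(f)=\int\ell_f\,d\pi,
\]
where each $\ell_f$ is assumed Borel and the integrals are assumed to exist.
When do minimizers of $F_n$ approach minimizers of $F$?
\end{problem}

The answer consists of Theorem \ref{thm:main} and Proposition \ref{prop:cases}.
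One lemma prepares it.

\subsection{A version of Fatou's Lemma}

For functions $u_n:Z\to\mathbb R$ define the lower limit
\[
(\Li_\rho u_n)(z)=\lim_{j\to\infty}\,
\inf\{u_k(w):\ k\ge j,\ \rho(z,w)<1/j\}.
\]
When $\rho$ is discrete this is $\liminf_n u_n(z)$. We write
$t^\pm=\max\{\pm t,0\}$.

\begin{lemma}[Lipschitz minorants]\label{lem:fatou}
Assume \eqref{eq:T}. Let $u,u_n:Z\to\mathbb R$ be Borel functions such that
$\int u\,d\pi$ and $\int u_n\,d\pi_n$ exist. Suppose that
$u\le\Li_\rho u_n$ holds $\pi$-a.e.\ and that
\[
\varepsilon(M):=\limsup_n\int(u_n+M)^-\,d\pi_n\to0
\quad\text{as }M\to\infty .
\]
Then $\int u\,d\pi\le\liminf_n\int u_n\,d\pi_n$.
\end{lemma}

\begin{proof}
Fix $M$ with $\varepsilon(M)<\infty$, put $v_k=(u_k+M)^+$, and define
\begin{equation}\label{eq:h}
h_j(z)=\min\Big\{j,\ \inf_{k\ge j,\ w\in Z}
\big[v_k(w)+j^2\rho(z,w)\big]\Big\}.
\end{equation}
Then $0\le h_j\le h_{j+1}$, and taking $w=z$ shows that $h_j\le v_n$ for
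$n\ge j$. Each $h_j$ is bounded, and is $j^2$-Lipschitz for $\rho$ as an
infimum of such functions. It is Borel, since it is continuous if $\rho=d_Z$
and equals $\min\{j,\inf_{k\ge j}v_k\}$ if $\rho$ is discrete.

Points $w$ with $\rho(z,w)\ge1/j$ contribute at least $j$ in \eqref{eq:h}, so
they can be discarded. Hence $\lim_jh_j\ge\Li_\rho v_n\ge u+M$ holds
$\pi$-a.e. By monotone convergence and \eqref{eq:T},
\begin{align*}
\int u\,d\pi+M
&\le\lim_j\int h_j\,d\pi=\lim_j\lim_n\int h_j\,d\pi_n\\
&\le\liminf_n\int v_n\,d\pi_n
\le\liminf_n\int u_n\,d\pi_n+M+\varepsilon(M).
\end{align*}
Cancel $M$ and let $M\to\infty$.
\end{proof}

\subsection{Main Theorem}

\begin{definition}[Full learner recovery system, {\cite[Definition 2]{SG}}]
\label{def:flrs}
Consider the following conditions on $(\pi_n)$ and $\pi$.
\begin{itemize}
\item[(L)] If $f_n\xrightarrow{d}f$, then $F(f)\le\liminf_nF_n(f_n)$.
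\item[(R)] For each $g\in\mathcal C$ there are $g_n\xrightarrow{d}g$ with
$\limsup_nF_n(g_n)\le F(g)$.
\end{itemize}
Given a mode of convergence $\xrightarrow{m}$, the tuple
$(\mathcal C,d,L,\xrightarrow{m})$ is a \emph{full learner recovery system} if
(L) and (R) hold whenever $\pi_n\xrightarrow{m}\pi$.
\end{definition}

As in \cite{SG}, the problems at level $n$ are assumed to have minimizers. We
do not need them to be unique, and we do not assume that the limiting problem
has a solution.

\begin{theorem}[Convergence of agents]\label{thm:main}
Let $(\mathcal C,d)$ be a compact metric space, assume {\rm(L)} and {\rm(R)},
and let $f_n\in\argmin_{\mathcal C}F_n$. Then $(f_n)$ has a convergent
subsequence, and whenever $f_{n_k}\xrightarrow{d}f$ we have
\[
f\in\argmin_{\mathcal C}F
\qquad\text{and}\qquad F_{n_k}(f_{n_k})\to F(f).
\]
Consequently $F_n(f_n)\to\min F$, and if $F$ has only one minimizer then the
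whole sequence $(f_n)$ converges to it.
\end{theorem}

\begin{proof}
Compactness gives a convergent subsequence. Suppose $f_{n_k}\xrightarrow{d}f$,
and put $f_n'=f_n$ for $n\in\{n_k\}$ and $f_n'=f$ otherwise. For any
$g\in\mathcal C$, with $g_n$ as in (R), condition (L) and the inequality
$F_n(f_n)\le F_n(g_n)$ give
\begin{align*}
F(f)\le\liminf_nF_n(f_n')&\le\liminf_kF_{n_k}(f_{n_k})\\
&\le\limsup_kF_{n_k}(f_{n_k})\le\limsup_nF_n(g_n)\le F(g).
\end{align*}
So $f$ minimizes $F$, and the choice $g=f$ gives the convergence of the values.
The last sentence follows because every subsequence of $(f_n)$ has a convergent
further subsequence.
\end{proof}

It remains to verify (L) and (R). We say that the losses are \emph{bounded} if
$\sup_{f,z}|\ell_f(z)|<\infty$, and we use the pointwise condition
\begin{equation}\label{eq:P}\tag{P}
f_n\xrightarrow{d}f\quad\Longrightarrow\quad
\ell_f(z)\le\liminf_n\ell_{f_n}(z)\ \text{ for every }z\in Z.
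\end{equation}
The cases below are numbered as in \cite[Proposition 6]{SG}.

\begin{proposition}[The four systems]\label{prop:cases}
Conditions {\rm(L)} and {\rm(R)} hold in each of the following cases.
\begin{enumerate}
\item $\pi_n\to\pi$ setwise, and the losses are bounded and satisfy
\eqref{eq:P}.
\item $\pi_n\to\pi$ weakly, the losses are uniformly integrable, that is,
\[
\lim_{M\to\infty}\ \sup_{n,\,f}\int_{\{|\ell_f|\ge M\}}|\ell_f|\,d\pi_n=0,
\]
and
\begin{itemize}
\item[\rm(a)] if $f_n\xrightarrow{d}f$, then
$\ell_f\le\Li_{d_Z}\ell_{f_n}$ holds $\pi$-a.e.;
\item[\rm(b)] for each $g\in\mathcal C$ there are $g_n\xrightarrow{d}g$ such
that $-\ell_g\le\Li_{d_Z}(-\ell_{g_n})$ holds $\pi$-a.e.
\end{itemize}
\item $d_1(\pi_n,\pi)\to0$, and the losses are bounded, satisfy \eqref{eq:P},
and have a common Lipschitz constant $\Lambda$ for $d_Z$.
\item $\pi_n\to\pi$ in total variation, and the losses are bounded and satisfy
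\eqref{eq:P}.
\end{enumerate}
\end{proposition}

\begin{proof}
For (L), apply Lemma \ref{lem:fatou} to $u_n=\ell_{f_n}$ and $u=\ell_f$.
Boundedness or uniform integrability gives $\varepsilon(M)\to0$. The hypothesis
$u\le\Li_\rho u_n$ is \eqref{eq:P} in cases 1 and 4, and (a) in case 2. In case
3 it follows from \eqref{eq:P}, because $u_k(w)\ge u_k(z)-\Lambda/j$ when
$\rho(z,w)<1/j$.

For (R) in cases 1, 3 and 4, take $g_n=g$ and use \eqref{eq:T} with $h=\ell_g$.
In case 2, take $g_n$ from (b) and apply the lemma to $u_n=-\ell_{g_n}$ and
$u=-\ell_g$.
\end{proof}

\begin{remark}[Comparison of hypotheses]
Case 1 of \cite{SG} has a bounded continuous $L$ and pointwise convergence of
agents, and case 4 has a bounded loss that is $d$-continuous in the agent. Both
imply \eqref{eq:P}, so these two cases need no additional assumption. (Setwise
convergence is understood for the joint laws, as Definition \ref{def:flrs}
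requires.)

In case 3, condition \eqref{eq:P} is exactly (L) for $\pi_n=\pi=\delta_z$.
Thus we cover every instance in which the printed claim is true.

In case 2 we do not need the majorant assumed in \cite{SG}. For metric $d$,
conditions (a) and (b) hold, with $g_n=g$, if for each $f$ the map
$(g,w)\mapsto\ell_g(w)$ is continuous at $(f,z)$ for $\pi$-a.e.\ $z$. An
example is a continuous $L$ with continuous agents under uniform convergence.
\end{remark}

\section{The problem of domain adaptation}\label{sec:da}

Let $\pi^s,\pi^t$ be source and target laws on $Z$. Denote their expected
losses by $F^s,F^t$ and their classes of agents by $\mathcal C_s,\mathcal C_t$.
If $\ell_f$ is $\Lambda$-Lipschitz, then \eqref{eq:coupling}, applied to these
two laws, already gives the stability estimate of \cite[Section 5.5]{SG}:
\begin{equation}\label{eq:stab}
|F^s(f)-F^t(f)|\le\Lambda\,d_1(\pi^s,\pi^t).
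\end{equation}
The exact transfer statements of that section take the following form.

\begin{proposition}[Transfer of optimal agents]\label{prop:da}
Let $T:\Omega\to\Omega$ be Borel, and suppose that
\[
\pi^t=(T\times\mathrm{id})\#\pi^s,\qquad
\mathcal C_s=\{g\circ T:g\in\mathcal C_t\}.
\]
Then $g\in\mathcal C_t$ minimizes $F^t$ on $\mathcal C_t$ if and only if
$g\circ T$ minimizes $F^s$ on $\mathcal C_s$. In particular, if $T$ is
invertible and $f$ is optimal for the source, then $f\circ T^{-1}$ is optimal
for the target.

The hypothesis on the laws holds if the feature marginals satisfy
$T\#\mu_s=\mu_t$ and the conditional laws of the label satisfy
$\mu^t_{T(x)}=\mu^s_x$ for $\mu_s$-a.e.\ $x$.
\end{proposition}

\begin{proof}
By change of variables $F^t(g)=F^s(g\circ T)$, and $g\mapsto g\circ T$ maps
$\mathcal C_t$ onto $\mathcal C_s$. This proves the equivalence. For the last
assertion it suffices to compare the laws on Borel rectangles, where
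\[
\pi^t(A\times B)=\int_A\mu^t_x(B)\,d\mu_t(x)
=\int_{T^{-1}A}\mu^s_x(B)\,d\mu_s(x)=\pi^s(T^{-1}A\times B).
\]
Here we take $\Omega$ and $\mathcal Y$ separable, as in \cite{SG}, so that
rectangles generate the Borel sets of $Z$.
\end{proof}

\begin{remark}\label{rem:da}
In \cite{SG} the factor $\Lambda$ in \eqref{eq:stab} is omitted, and the
relation between the classes is printed once as
$\mathcal C_1\circ T=\mathcal C_2$ and once as
$\mathcal C_2=T\circ\mathcal C_1$. We use the relation under which
$f\circ T^{-1}$ is an admissible target agent. We also take source optimality
with respect to $\pi^s$, and read the printed equality of the two sets of
minimizers through the map $g\mapsto g\circ T$.
\end{remark}

\section{Outside of the hypotheses}\label{sec:outside}

In this section $\Omega=[0,1]$, $\mathcal Y=\mathbb R$ and, unless stated
otherwise, $L(a,y)=\min\{1,|a-y|\}$.

\subsection{A prescribed minimizer}

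Let $\mathcal C$ consist of the constants $0$ and $1$, and let
\[
\pi_n=(1-p_n)\,\delta_{(0,0)}+p_n\,\delta_{(0,1)},\qquad
p_n=\tfrac12+\tfrac1{2n}.
\]
These measures converge in total variation, and case 4 gives a full learner
recovery system. Since $F_n(0)=p_n>1-p_n=F_n(1)$, the unique minimizer at every
level is $1$. Both constants minimize $F$, so the solution $0$ is not a limit
of minimizers.

What remains true is that every minimizer $g$ of $F$ is a limit of
\emph{almost} minimizers. In the setting of Theorem \ref{thm:main}, the
sequence from (R) satisfies $F_n(g_n)\to F(g)$ by (L), and so
$F_n(g_n)-\min F_n\to0$.

\subsection{Weak convergence without continuity}

Let $\mathcal C=\{\mathbf 1_{(0,1]},\tfrac12\}$ and
$\pi_n=\delta_{(1/n,0)}$, which converges weakly to $\pi=\delta_{(0,0)}$; this
adapts the example in \cite[Section 1]{FKZ}. The class is compact, the losses
are bounded, and both agents lie below the constant $1$. So the printed
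hypotheses of case 2 hold. Yet the two expected losses are $1$ and $\frac12$ at
every level, and $0$ and $\frac12$ in the limit. The minimizers of $F_n$ do not
approach the minimizer of $F$.

\subsection{Wasserstein convergence without continuity}

Let $\mathcal C$ be the constants in $[0,1]$, and let
$L(a,y)=\mathbf 1_{\{a=0\}}$. Each $\ell_f$ is identically $0$ or $1$, so the
printed hypotheses of case 3 hold. For any measures we have $F_n(1/n)=0$ and
$F(0)=1$, so (L) fails.

\subsection{Sequences and neighbourhoods}

We have proved case 1 in the sequential sense of Definition \ref{def:flrs},
which is the sense used in the convergence theorem. For non-metrizable classes,
\cite{SG} also suggests reading the $\Gamma$-limit through neighbourhoods. A
classical construction shows that this reading is false under the continuum
hypothesis.

Enumerate $[0,1]$ as $\{x_\beta:\beta<\omega_1\}$, and let $f_\alpha$ be the
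indicator of $\{x_\beta:\beta<\alpha\}$ for $\alpha\le\omega_1$. These Borel
functions form a pointwise compact class, being a continuous image of the
ordinal space $[0,\omega_1]$. Use the positive loss $1+L$, and let $\pi_n=\pi$
be Lebesgue measure times $\delta_0$. Then $F(f_\alpha)=1$ for
$\alpha<\omega_1$, and every neighbourhood of $f_{\omega_1}$ contains such an
$f_\alpha$. The neighbourhood $\Gamma$-limit at $f_{\omega_1}$ is therefore
$1$, whereas $F(f_{\omega_1})=2$.

\section{Conclusions and further work}

A pre-conditioning enters the proof only through \eqref{eq:T}, and formula
\eqref{eq:h} converts that property into the required inequalities for all four
modes. No Fatou lemma, portmanteau theorem, duality formula or result on
$\Gamma$-convergence is quoted.

Under the other hypotheses of cases 1, 3 and 4, condition \eqref{eq:P} is
necessary and sufficient for a full learner recovery system. In case 2 we have
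shown only that (a) and (b) are sufficient. We do not give an exact criterion
for weak convergence.

\end{document}
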